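# A nonsmooth maximum principle for minimax optimal control problems with mixed constraints under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle for minimax optimal control problems with mixed equality and inequality constraints and a pure state constraint, all depending on a parameter in an arbitrary compact metric space. The data are Lipschitz in state and control and depend continuously on the parameter. The mixed constraints satisfy a uniform error bound in the control, which admits a continuum of equalities. One family of multipliers, indexed by an auxiliary compact space over the parameter set, satisfies the adjoint equations, an averaged stationarity condition and the Weierstrass condition at regular controls. The costates have bounded variation. For smooth problems with pointed endpoint normal cones and no pure state constraint, absolutely continuous costates are always available if and only if the parameter set is countable. The weak maximum principle of Patzi Aquino, de Pinho and Silva, which our theorem corrects and extends, is shown to fail as stated.

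**Mathematics Subject Classification.** 49K35, 49K15, 49J52.

**Keywords and phrases:** Minimax optimal control; mixed constraints; error bound; Weierstrass condition; nonsmooth analysis.

## 1. Introduction

This paper deals with the worst-case control problem

$$
(P)\quad\left\{\begin{array}{l}
\text{Minimize } \sup_{\alpha\in\mathcal A} g(x(T,\alpha),\alpha)\\
\text{over measurable } w=(u,v) \text{ with } w(t)\in U(t):=\mathbb R^{k_u}\times V(t) \text{ a.e. in } I:=[S,T]\\
\text{and arcs } x(\cdot,\alpha) \text{ that satisfy, for every } \alpha\in\mathcal A,\\
\dot x(t,\alpha)=f(t,x(t,\alpha),w(t),\alpha)\ \text{ a.e.},\qquad x(S,\alpha)=x_0,\\
b(t,x(t,\alpha),w(t),\alpha)=0,\quad l(t,x(t,\alpha),w(t),\alpha)\le 0\ \text{ a.e.},\\
h(t,x(t,\alpha),\alpha)\le 0\ \text{ for all } t\in I,\qquad x(T,\alpha)\in C(\alpha).
\end{array}\right.
$$

The parameter set $(\mathcal A,\rho)$ is a nonempty compact metric space, $x\in\mathbb R^n$ and $w\in\mathbb R^k$. The functions $b$ and $l$ take values in $\mathbb R^{m_b}$ and $\mathbb R^{m_l}$, while $g$ and $h$ are real valued. One control must serve all scenarios $\alpha$, so at each time it may be subject to infinitely many constraints.

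Vinter [19] studied this problem without $b,l,h$, and Karamzin *et al.* [12] added pure state constraints. Recent work treats control-affine ensembles [17], sparse control of uncertain linear systems [8] and robust state constraints for partial differential equations [9]. Average costs are considered in [3].

For a single scenario, the nonsmooth theory of mixed constraints was developed by Clarke and de Pinho [7], and pure state constraints were added in [4]. Li and Ye [13] replaced the Mangasarian–Fromovitz condition by calmness together with a weak basic constraint qualification. An asymptotic qualification appears in [14]. These results reach finite sets $\mathcal A$ by stacking the states, a device that is unavailable for infinite sets.

The closest work is that of Patzi Aquino, de Pinho and Silva [1]. Their Theorem 4.4 is a weak maximum principle for $(P)$ without $h$, under full rank or Mangasarian–Fromovitz conditions. It has three limitations.

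1. Each of its constraint qualifications makes the rows of all the matrices $\nabla_u b(\cdot,\alpha)$ linearly independent. Hence $m_b\operatorname{card}\mathcal A\le k_u$, and equalities are excluded when $\mathcal A$ is infinite.
2. The functions $b$ and $l$ must be smooth, and no Weierstrass condition is obtained.
3. Its conclusion does not hold as stated. Stationarity in $u$ is asserted scenario by scenario, but holds only on average (Example 4.1). Even after this is repaired, absolutely continuous costates need not exist (Theorem 4.5 and Example 4.6).

Our main result, Theorem 4.2, addresses all three points. It allows Lipschitz data that depend continuously on $\alpha$. It assumes a uniform error bound, which is needed only at states that the ensemble can reach and which admits a continuum of equalities. It includes the Weierstrass condition at every regular control within the radius of optimality. The multipliers of the mixed constraints are measures in time whose *average* over the scenarios has an integrable density.

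For smooth data, pointed endpoint normal cones and no pure state constraint, Theorem 4.5 shows that the individual multipliers can always be taken integrable exactly when $\mathcal A$ is countable.

The error bound follows from the Mangasarian–Fromovitz condition of [1] when the latter is imposed on almost active constraints. Imposing it only on exactly active constraints, as in [1], is insufficient even for one scenario (Example 4.7).

Several ideas are borrowed. The use of Ekeland's principle with finite subsets of $\mathcal A$ comes from [19]. Minimizers of a given radius are used in [7], and maximization over regular controls or velocities appears in [2, 11]. Mollification of Lipschitz data goes back to Warga [20], and exact penalization and the derivative sets of Section 3.3 follow Clarke [6]. Exponential smoothing of a maximum is used in [10], where costates jump for a related reason. The two steps specific to our proof are a penalty whose weight does not depend on the number of scenarios or of comparison controls, and a passage to the limit in which each scenario carries its own linearization.

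Section 2 fixes notation and Section 3 contains the hypotheses. The results and examples are in Section 4. Theorem 4.2 is proved in Section 5.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, the operator norm and Lebesgue measure, and $\mathbb B$ for the closed unit ball. The distance to a set $C$ is $d_C$, with $d_\emptyset=+\infty$. The symbols $\partial$ and $N_C$ denote the limiting subdifferential and the limiting normal cone. Joint measurability refers to the product of the Lebesgue sets of $I$ with the Borel sets in the other variables.

Let $X=C(\mathcal A;\mathbb R^n)$, with supremum norm $\|\cdot\|$. We write $x(t)=x(t,\cdot)$ and $\|x\|_\infty=\sup_{t,\alpha}|x(t,\alpha)|$.

We use Ekeland's principle and the sum and maximum rules [18, Thms. 3.3.1, 5.4.1, 5.5.2], and the measurable selection and projection theorems [5, Ch. III]. If $C$ is closed and $x\notin C$, every element of $\partial d_C(x)$ is a unit normal to $C$ at a point nearest to $x$ [16, Ex. 8.53]. The only maximum principle we need is the following special case of [18, Thm. 6.2.1].

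**Proposition 2.1.** *Let $(y^*,w^*)$ minimize $G(y(T))+\int_I L(t,y,w)\,dt$ among the solutions of $\dot y=F(t,y,w)$, $w(t)\in Q(t)$, $y(S)=y_0$ with $y$ uniformly close to $y^*$. Assume that $F$, $L$ and the graph of $Q$ are jointly measurable and that $G$ is Lipschitz near $y^*(T)$. Assume that, on a tube about $y^*$ and for $w\in Q(t)$, the map $(F,L)(t,\cdot,w)$ is $C^1$ and is bounded, together with its derivative, by an integrable function of $t$.*

*Then there is $p\in W^{1,1}$ with $-p(T)\in\partial G(y^*(T))$ such that, for a.e. $t$, we have $-\dot p=\nabla_y(p\cdot F-L)(t,y^*,w^*)$ and $w^*(t)$ maximizes $(p\cdot F-L)(t,y^*(t),\cdot)$ over $Q(t)$.*

**Definition 2.2.** A *process* is a pair $(x,w)$ satisfying the constraints of $(P)$. A process $(\bar x,\bar w)$ is a *minimizer of radius* $R\in(0,+\infty]$ if, for some $\varepsilon>0$, it is optimal among the processes with
$$|w(t)-\bar w(t)|\le R\ \text{ a.e.},\qquad \|w-\bar w\|_{1}\le\varepsilon,\qquad \|x-\bar x\|_\infty\le\varepsilon .$$

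A weak minimizer in the sense of [1] is a minimizer of some radius $R>0$. A strong minimizer has radius $+\infty$.

## 3. Basic hypotheses and auxiliary results

### 3.1. Hypotheses

Put $z=(x,w)$ and $\bar z(t,\alpha)=(\bar x(t,\alpha),\bar w(t))$. A bar indicates evaluation along the process, as in $\bar f(t,\alpha)=f(t,\bar z(t,\alpha),\alpha)$. We write the mixed constraints as $c_j\le0$, $1\le j\le m$, where
$$(c_1,\dots,c_m)=(b,-b,l),$$
and we set $c_0=h$, regarded as independent of $w$. Absent constraints are represented by the constant $-1$, so that $m\geq1$.

The hypotheses involve constants $0<\varepsilon\le R$ and $\kappa\ge1$, an integrable function $k_f\ge1$, and the sets
$$Z(t,\alpha)=\{(x,w): |x-\bar x(t,\alpha)|<\varepsilon,\ |w-\bar w(t)|<\varepsilon\}.$$

**H1)** $V$ has closed values. Its graph and $f$ are jointly measurable. For a.e. $t$ and all $\alpha$, $f(t,\cdot,\alpha)$ is $k_f(t)$-Lipschitz and bounded by $k_f(t)$ on $Z(t,\alpha)$.

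**H2)** For every $\alpha$ and every $0\le R'<R$, the function of $t$
$$\Delta_{R'}(t,\alpha,\alpha')=\sup\{|f(t,x,w,\alpha')-f(t,x,w,\alpha)| : |x-\bar x(t,\alpha)|<\varepsilon,\ w\in U(t),\ |w-\bar w(t)|\le R'\}$$
tends to zero in measure as $\alpha'\to\alpha$.

**H3)** For $j\ge1$, $c_j$ is measurable in $t$ and continuous in $(z,\alpha)$. For a.e. $t$ and all $\alpha$, $c_j(t,\cdot,\alpha)$ is $\kappa$-Lipschitz on $Z(t,\alpha)$.

**H4)** The sets $C(\alpha)$ are closed, and $g$, $h$ and $(x,\alpha)\mapsto d_{C(\alpha)}(x)$ are continuous. The functions $g(\cdot,\alpha)$ and $h(t,\cdot,\alpha)$ are $\kappa$-Lipschitz on the $\varepsilon$-balls about $\bar x(T,\alpha)$ and $\bar x(t,\alpha)$, respectively.

These are Lipschitz counterparts of S1)–S9) in [1]. Unlike [1], we explicitly require continuity of $b,l$ in $\alpha$, and Lipschitz bounds that hold on full neighbourhoods, uniformly in $\alpha$. Hypothesis H2) holds if $f(t,\cdot)$ is continuous.

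Gronwall's inequality gives
$$|\bar x(t,\alpha')-\bar x(t,\alpha)|\le e^{\|k_f\|_1}\int_I\min\{\Delta_0(s,\alpha,\alpha'),2k_f(s)\}\,ds$$
up to the first time at which the left side equals $\varepsilon$. The right side tends to zero as $\alpha'\to\alpha$. Hence $\bar x$ is continuous on $I\times\mathcal A$.

### 3.2. Constraint qualifications

#### 3.2.1. The error bound

For $y\in X$ define the residual and the set of feasible controls by
$$\psi(t,y,w)=\max_{\alpha\in\mathcal A,\ 1\le j\le m}\max\{c_j(t,y(\alpha),w,\alpha),0\},\qquad W(t,y)=\{w\in U(t):\psi(t,y,w)=0\}.$$
Since $\mathcal A$ is separable, $\bar w(t)\in W(t,\bar x(t))$ a.e.

Fix sets $Y(t)\subset X$, with jointly measurable graph, that contain the nearby reachable states. Precisely, we require $x(t)\in Y(t)$ a.e. whenever $x$ is continuous on $I\times\mathcal A$, $\|x-\bar x\|_\infty<\varepsilon$, and $x$ solves the initial value problems in $(P)$ for a control with $w(t)\in U(t)$ and $|w(t)-\bar w(t)|\le R$ a.e. The choice $Y(t)=X$ is always allowed.

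**(EB)** For a.e. $t$, all $y\in Y(t)$ with $\|y-\bar x(t)\|<\varepsilon$ and all $w\in U(t)$ with $|w-\bar w(t)|<\varepsilon$,
$$d_{W(t,y)}(w)\le\kappa\,\psi(t,y,w).$$

The controls admitted to the Weierstrass condition satisfy a pointwise version of these assumptions, with no uniformity in $t$ or in the control.

**Definition 3.1.** A point $w^*\in W(t,\bar x(t))$ is *$N$-regular at $t$* if both of the following hold.

- For all $\alpha$, on the set $\{|x-\bar x(t,\alpha)|<1/N,\ |w-w^*|<1/N\}$, the maps $f(t,\cdot,\alpha)$ and $c_j(t,\cdot,\alpha)$, $j\geq1$, are $N$-Lipschitz and $|f|\le N$.
- $d_{W(t,y)}(w)\le N\psi(t,y,w)$ whenever $y\in Y(t)$, $\|y-\bar x(t)\|<1/N$, $w\in U(t)$ and $|w-w^*|<1/N$.

It is *regular at $t$* if it is $N$-regular at $t$ for some integer $N\geq1$.

#### 3.2.2. A Mangasarian–Fromovitz type condition

**(MFC\*)** The gradient $\nabla_u(b,l)(t,z,\alpha)$ exists on $Z(t,\alpha)$ and tends to its value at $\bar z(t,\alpha)$ as $z\to\bar z(t,\alpha)$, uniformly in $(t,\alpha)$. There are a finite set $\mathcal A_0\subset\mathcal A$, a number $\vartheta>0$ and vectors $d(t)\in\mathbb R^{k_u}$ with $|d(t)|\le1$ such that, for a.e. $t$:

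- i) for $(y,w)$ as in (EB), if $b(t,y(\alpha),w,\alpha)=0$ for all $\alpha\in\mathcal A_0$, then the same holds for all $\alpha\in\mathcal A$;
- ii) the matrix $F(t)$ obtained by stacking $\nabla_u\bar b(t,\alpha)$, $\alpha\in\mathcal A_0$, satisfies $\det FF^\top\ge\vartheta$ and $Fd=0$;
- iii) $\nabla_u\bar l_j(t,\alpha)\cdot d(t)\ge\vartheta$ whenever $\bar l_j(t,\alpha)\ge-\vartheta$.

Items i) and ii) are void if $m_b=0$. The condition (MFC) of [1] can hold only if $m_b=0$ or $\mathcal A$ is finite. In these cases, taking $\mathcal A_0=\mathcal A$ in the second, (MFC\*) is that condition with almost active indices in place of active ones.

The next result is a uniform version of Robinson's stability theorem [15].

**Proposition 3.2.** *Under H1)–H3), condition (MFC\*) implies (EB), after decreasing $\varepsilon$ and increasing $\kappa$.*

*Proof.* Take $y$ and $w=(u,v)$ as in (EB), with a small $\varepsilon'$ in place of $\varepsilon$. Then $\psi:=\psi(t,y,w)\le2\kappa\varepsilon'$. Let
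$$\mathbf b(u')=(b(t,y(\alpha),u',v,\alpha))_{\alpha\in\mathcal A_0},\qquad F^+=F^\top(FF^\top)^{-1}.$$
There is $C_1$, independent of $t$, with $|\mathbf b(u)|\le C_1\psi$ and $|F^+|\le C_1$. Put
$$s=2(1+3\kappa C_1^2)\psi/\vartheta,\qquad u(\zeta)=u-sd+F^+\zeta\quad\text{for }|\zeta|\le3C_1\psi .$$
These points lie within $O(\varepsilon')$ of $\bar u(t)$. If $\varepsilon'$ is small, independently of $t$, then $|\mathbf b(u(0))|\le\frac32C_1\psi$ because $Fd=0$, and the map $\zeta\mapsto\zeta-\mathbf b(u(\zeta))$ is $\frac12$-Lipschitz. This map therefore has a fixed point $\zeta$ in the ball. By i), all equalities hold at $(u(\zeta),v)$.

If $\bar l_j(t,\alpha)\ge-\vartheta$, then iii) gives, for small $\varepsilon'$,
$$l_j(t,y(\alpha),u(\zeta),v,\alpha)\le\psi-\vartheta s/2+3\kappa C_1^2\psi=0.$$
The other inequality constraints have value at most $-\vartheta+O(\varepsilon')<0$. Finally, $|u(\zeta)-u|\le s+3C_1^2\psi$, which is a fixed multiple of $\psi$. ∎

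### 3.3. Auxiliary results

For $\varphi=f$ or $\varphi=c_j$ with $j\ge1$, set
$$D\varphi(t,\alpha)=\bigcap_{\delta>0}\overline{\rm co}\,\{\nabla_z\varphi(t,z,\alpha') : \rho(\alpha,\alpha')+|z-\bar z(t,\alpha)|\le\delta\},$$
where only points of differentiability are counted. For the state constraint set
$$Dc_0(t,\alpha)=\bigcap_{\delta>0}\overline{\rm co}\,\{(\nabla_xh(t',x,\alpha'),0) : h(t',x,\alpha')>0,\ |t-t'|+\rho(\alpha,\alpha')+|x-\bar x(t,\alpha)|\le\delta\}.$$
These sets are compact and convex, and $Dc_0$ may be empty.

Let $Dg(\alpha)$ and $\mathcal N(\alpha)$ be the sets of limits of vectors in $\partial_xg(x_i,\alpha_i)$ and in $N_{C(\alpha_i)}(x_i)$, respectively, as $(x_i,\alpha_i)\to(\bar x(T,\alpha),\alpha)$.

At an isolated $\alpha$, the set $D\varphi$ is Clarke's generalized Jacobian, $Dg$ is the limiting subdifferential and $\mathcal N$ is the limiting normal cone. If $\nabla_z\varphi$ is continuous in $(z,\alpha)$, then $D\varphi=\{\nabla_z\bar\varphi\}$.

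**Lemma 3.3.** *Let $G_N(t)$ be the set of points $w^*$ that are $N$-regular at $t$ and satisfy*
$$1/N\le|w^*-\bar w(t)|\le\min\{N,R-1/N\}.$$
*Then $G_N$ has compact, possibly empty, values and a jointly measurable graph. The sets $G_N(t)$ increase with $N$, and their union consists of all regular $w^*$ with $0<|w^*-\bar w(t)|<R$.*

*Proof.* The formula
$$d_{W(t,y)}(w)=\sup_{q\in\mathbb N}\ \inf_{w'\in U(t)}\big(|w-w'|+q\psi(t,y,w')\big)$$
and a Castaing representation of $U$ show that $d_{W(t,y)}(w)$ is jointly measurable in $(t,y,w)$.

Consider the tuples $(\alpha,x,x',w,w')$ and $(y,w)$ that violate an inequality of Definition 3.1, subject to all its restrictions except those involving $w^*$. In the second case put $w'=w$. These tuples form a set with jointly measurable graph in a Polish space. Let $\phi(t,w^*)$ be the infimum of $\max\{|w-w^*|,|w'-w^*|\}$ over them, truncated at $1$.

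The function $\phi$ is measurable in $t$ by the projection theorem, and is $1$-Lipschitz in $w^*$. A point of $W(t,\bar x(t))$ is $N$-regular exactly when $\phi(t,w^*)\ge1/N$. This proves the first assertion. The second follows from the definition. ∎

## 4. Necessary optimality conditions for the problem (P)

### 4.1. The case of a finite parameter set

It is useful to see first what the results say when $\mathcal A$ is finite, the data are smooth and $h$ is absent. Let $H=p\cdot f+q\cdot b+r\cdot l$. Corollary 4.3 and Theorem 4.5 below give a probability measure $\Lambda$, arcs $p_\alpha$ and integrable functions $q_\alpha$ and $r_\alpha\le0$ such that
$$-\dot p_\alpha=\nabla_x\bar H(t,\alpha),\qquad \sum_{\alpha}\Lambda(\{\alpha\})\nabla_w\bar H(t,\alpha)\in\{0\}\times{\rm co}\,N_{V(t)}(\bar v(t)).$$
The sum cannot be split.

**Example 4.1.** Take $\mathcal A=\{-1,1\}$, $\dot x=\alpha u$, $x_0=0$, $g=x$ and no constraints. The cost is $|\int_I u\,dt|$, so $\bar u=0$ is optimal. The costates are $p_\alpha\equiv-\lambda_\alpha$, where $\lambda_\alpha$ is the cost multiplier. The condition $\nabla_u\bar H(t,\alpha)=\alpha p_\alpha=0$ for each $\alpha$, asserted in [1, Prop. 4.2 and Thm. 4.4], forces all multipliers to vanish. The averaged condition holds with equal weights.

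### 4.2. The case of an arbitrary compact parameter set

When the dynamics are nonsmooth, one scenario may need several linearizations (Example 4.8). The multipliers are therefore indexed by a space $\Omega$ that is mapped into $\mathcal A$. Superscripts $x$ and $w$ denote the corresponding blocks of a derivative in $z$.

**Theorem 4.2.** *Let $(\bar x,\bar w)$ be a minimizer of radius $R$ for $(P)$, and assume H1)–H4) and (EB). Then there exist:*

- *a compact metric space $\Omega$ with a Radon probability measure $\Lambda$;*
- *a continuous map $\omega\mapsto\alpha_\omega\in\mathcal A$, under which each isolated point of $\mathcal A$ has at most one preimage;*
- *measurable families, indexed by $\omega$, of numbers $\lambda_\omega\ge0$, vectors $e_\omega,\eta_\omega\in\mathbb R^n$ and nonnegative measures $\mu^0_\omega,\dots,\mu^m_\omega$ on $I$;*
- *jointly measurable functions $M_\omega(t)$, $\gamma^0_\omega(t),\dots,\gamma^m_\omega(t)$ and $p_\omega(t)$, with $p_\omega$ of bounded variation;*
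- *a function $\xi\in L^1(I;\mathbb R^k)$ and a constant $K$.*

*For $\Lambda$-a.e. $\omega$, with $\alpha=\alpha_\omega$, they satisfy:*

**i)** $\lambda_\omega+|\eta_\omega|+\sum_{j=0}^m\mu^j_\omega(I)=1$;

**ii)** *for all $t\in I$,*
$$p_\omega(t)=-\lambda_\omega e_\omega-\eta_\omega+\int_t^TM^x_\omega(s)^\top p_\omega(s)\,ds-\sum_{j=0}^m\int_{[t,T]}\gamma^{j,x}_\omega\,d\mu^j_\omega;$$

**iii)** *$e_\omega\in Dg(\alpha)$, $\eta_\omega\in\mathcal N(\alpha)$, and $\lambda_\omega=0$ unless $\alpha$ maximizes $g(\bar x(T,\cdot),\cdot)$;*

**iv)** *$M_\omega(t)\in Df(t,\alpha)$ for a.e. $t$, and, for $0\le j\le m$,*
$$\gamma^j_\omega(t)\in Dc_j(t,\alpha)\quad\text{and}\quad\bar c_j(t,\alpha)=0\qquad\mu^j_\omega\text{-a.e.}$$

*They also satisfy the following averaged conditions, in which $B\subset I$ is any Borel set:*

**v)** $\displaystyle\int_\Omega\big(\lambda_\omega+|\eta_\omega|+\mu^0_\omega(I)\big)d\Lambda>0$ *and* $\displaystyle\sum_{j=1}^m\int_\Omega\mu^j_\omega(B)\,d\Lambda\le K\int_Bk_f\,dt$;

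**vi)** *$\xi(t)\in{\rm co}\,N_{U(t)}(\bar w(t))=\{0\}\times{\rm co}\,N_{V(t)}(\bar v(t))$ a.e., and*
$$\int_\Omega\Big[\int_B (M^{w}_\omega)^\top p_\omega\,dt-\sum_{j=1}^m\int_B\gamma^{j,w}_\omega\,d\mu^j_\omega\Big]d\Lambda=\int_B\xi\,dt;$$

**vii)** *for a.e. $t$ and every $w^*$ that is regular at $t$ with $|w^*-\bar w(t)|<R$,*
$$\int_\Omega p_\omega(t)\cdot\big[f(t,\bar x(t,\alpha_\omega),w^*,\alpha_\omega)-\bar f(t,\alpha_\omega)\big]\,d\Lambda\le0 .$$

The proof is given in Section 5. For smooth data the space $\Omega$ can be eliminated. To keep the multipliers nontrivial we then ask that the endpoint normal cones be pointed:

**(N)** For each non-isolated $\alpha$ there is $d\in\mathbb R^n$ with $d\cdot\eta<0$ for all $\eta\in\mathcal N(\alpha)\setminus\{0\}$.

**Corollary 4.3.** *Add to the hypotheses of Theorem 4.2 condition (N) and the following smoothness, on the neighbourhoods in H1), H3) and H4): $\nabla_z(f,b,l)$ exists and is continuous in $(z,\alpha)$ for a.e. $t$, and $\nabla_xg$, $\nabla_xh$ exist and are continuous.*

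*Then the conclusions hold with $\Omega=\mathcal A$ and $\alpha_\omega=\omega$, with $M,\gamma^j,e$ equal to the gradients along the process, and with ${\rm co}\,\mathcal N(\alpha)$ in place of $\mathcal N(\alpha)$ at non-isolated $\alpha$.*

*Proof.* Off a fixed null set of times, each derivative set contains at most the corresponding gradient. By v), that null set is $\mu^j_\omega$-null for $j\ge1$ and a.e. $\omega$. So ii) is linear in $(p,\lambda,\eta,\mu)$, with coefficients that depend only on $\alpha_\omega$.

Let $\Lambda'$ be the image of $\Lambda$ in $\mathcal A$. Disintegrate $\Lambda$ over $\Lambda'$ and average $(p,\lambda,\eta,\mu)$ over each fibre. This preserves ii)–iv), vi), vii) and the second part of v), with $\eta_\alpha\in{\rm co}\,\mathcal N(\alpha)$. Over an isolated point the fibre is a single point. Over any other point, (N) shows that $\eta_\alpha=0$ only if $\eta_\omega=0$ a.e. on the fibre.

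Hence the first part of v) persists, and $n(\alpha):=\lambda_\alpha+|\eta_\alpha|+\sum_j\mu^j_\alpha(I)$ is positive a.e. Divide the multipliers by $n(\alpha)$, replace $\Lambda'$ by the probability measure proportional to $n\Lambda'$, and rescale $\xi$ and $K$. ∎

**Remark 4.4.** To recover the notation of [1], let $q_\alpha$ be the multiplier of $-b$ minus that of $b$, and let $r_\alpha\le0$ be minus the multiplier of $l$. Without $h$, the adjoint equation of Corollary 4.3 reads
$$-dp_\alpha=\nabla_x\bar f^{\,\top}p_\alpha\,dt+\nabla_x\bar b^{\,\top}dq_\alpha+\nabla_x\bar l^{\,\top}dr_\alpha .$$

If $\mathcal N(\alpha)$ contains a line at a non-isolated $\alpha$, Theorem 4.2 can be satisfied by two copies of $\alpha$ with opposite normals. The convexified conclusion of [1] degenerates in the same way. Condition (N) excludes this. We do not study the separate degeneracy caused by pure state constraints, for which see [12].

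We now determine when the classical function spaces suffice. Finite sets count as countable.

**Theorem 4.5.** *For a nonempty compact metric space $\mathcal A$ the following are equivalent.*

*a) $\mathcal A$ is countable.*

*b) For every problem $(P)$ over $\mathcal A$ without pure state constraint, and every minimizer satisfying the hypotheses of Corollary 4.3, the multipliers of that corollary can be chosen so that, for $\Lambda$-a.e. $\alpha$, $p_\alpha\in W^{1,1}$ and each $\mu^j_\alpha$ has an integrable density.*

*If $\mathcal A$ is uncountable, there is such a problem, with scalar state and control and satisfying (MFC\*), for which the costates cannot be chosen continuous for $\Lambda$-a.e. $\alpha$.*

*Proof.* Suppose that $\mathcal A$ is countable. Then $\Lambda$ is carried by its atoms. At an atom, iv) gives $\mu^0_\alpha=0$, and v) gives $\mu^j_\alpha\le Kk_f\,dt/\Lambda(\{\alpha\})$ for $j\geq 1$. By ii), $p_\alpha\in W^{1,1}$.

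Suppose that $\mathcal A$ is uncountable. It then contains a Cantor set, so there is a Borel injection $\iota:[0,1]\to\mathcal A$. On $I=[0,1]$ consider the problem
$$\text{minimize } -x(1):\qquad \dot x=u,\quad x(0)=0,\quad u-x-\rho(\alpha,\iota(t))^2\le0\quad(\alpha\in\mathcal A).\tag{4.1}$$
The constraints amount to $u\le x$ a.e., which forces $x\le0$. So $(\bar x,\bar u)=(0,0)$ is a global minimizer. Condition (MFC\*) holds with $d=1$, and the hypotheses of Corollary 4.3 are satisfied.

For any multipliers, $\eta_\alpha=0$ and $\mu^0_\alpha=0$. By iv), $\mu_\alpha:=\mu^1_\alpha$ is carried by $\iota^{-1}(\alpha)$, which has at most one point. Conditions ii) and vi) become
$$p_\alpha(t)=\lambda_\alpha+\mu_\alpha([t,1]),\qquad \int_{\mathcal A}\int_Bp_\alpha\,dt\,d\Lambda=\int_{\mathcal A}\mu_\alpha(B)\,d\Lambda .$$
If almost every $p_\alpha$ were continuous, then $\mu_\alpha((0,1))=0$ for a.e. $\alpha$. Taking $B=(0,1)$ would give $\int\lambda_\alpha\,d\Lambda=0$, contrary to v). ∎

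**Example 4.6** (The theorem of [1] fails for polynomial data). In (4.1) take $\mathcal A=[0,1]$ and $\iota(t)=t$, so that $l=u-x-(t-\alpha)^2$. All hypotheses of [1, Thm. 4.4] hold.

The conditions defining the sets $\mathcal O_\delta(\alpha)$ there give $\dot p=r$, $p+r=0$ and $p(1)=1$. Thus the set $\mathcal M(\alpha)$ of [1] contains at most the pair $(p,r)=(e^{1-t},-e^{1-t})$. The asserted complementarity condition then gives $\int(t-\alpha)^2d\Lambda(\alpha)=0$ for a.e. $t$, which no probability measure satisfies.

Up to the normalization i), the conditions of Corollary 4.3 hold with $\Lambda$ equal to Lebesgue measure and
$$\lambda_\alpha=1,\qquad\mu_\alpha=e^{1-\alpha}\delta_\alpha,\qquad p_\alpha=1+e^{1-\alpha}\mathbf 1_{[0,\alpha]} .$$
Each costate with $0<\alpha<1$ jumps at the single instant when its scenario is active. Their average is the smooth function $e^{1-t}$.

**Example 4.7** (Exactly active constraints are not enough). With one scenario and $I=[0,1]$, minimize $-x(1)$ subject to $\dot x=u$, $x(0)=0$ and $l=x+t-1\le0$. The zero process is optimal. The constraint is inactive for $t<1$, so the qualifications of [1] hold vacuously. An integrable multiplier for $l$ must vanish. Then $p\equiv\lambda$, and stationarity gives $\lambda=0$.

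**Example 4.8** (The space $\Omega$ is needed for Lipschitz dynamics). Let $\mathcal A=[0,1]$, $I=[0,2]$, $x,u\in\mathbb R^2$, $x_0=0$ and $g=x_1-\alpha^2$, with no constraints. Let $\mathsf J$ be the rotation by a right angle and $\Pi_\alpha$ the projection onto $\alpha\mathbb B$. Put $f=u$ for $t\le1$ and $f=2\pi\mathsf J\Pi_\alpha(x)$ for $t>1$.

If $|x(1)|=s\in(0,1]$, a scenario $\alpha\le s$ rotates $x(1)$ through the angle $2\pi\alpha/s$. The cost is therefore at least $s-s^2\ge0$, and $\bar u=0$ is a strong minimizer.

With $\Omega=\mathcal A$ and $\alpha_\omega=\omega$, conditions i), iii) and iv) force $\Lambda=\delta_0$ and $\lambda_0=1$. Then $p_0$ is a nonzero solution of a homogeneous linear equation, whereas vi) requires $p_0=0$ on $[0,1]$. Theorem 4.2 holds with two equally weighted copies of $\alpha=0$, with $M^x=0$ and $M^x=\pi\mathsf J$ on $(1,2]$.

**Example 4.9** (A continuum of equalities). Let $\mathcal A=[1,2]$, $I=[0,1]$, $g=x$ and
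$$\dot x=\alpha(u+v^3),\qquad x_0=0,\qquad b=\alpha u-x=0,\qquad v\in[-1,1].$$
None of the qualifications in [1] holds. Take for $Y(t)$ the functions $y(\alpha)=\alpha s$, $s\in\mathbb R$. Then $\psi=2|u-s|=2d_{W(t,y)}(w)$. So (EB) holds and every feasible control is regular.

Apply Corollary 4.3 to a minimizer of any radius, and set $P(t)=\int\alpha p_\alpha(t)\,d\Lambda$. We have $p_\alpha(t)=-\lambda_\alpha-q_\alpha([t,1])$. Stationarity in $u$ then gives $P(t)=-\int\alpha\lambda_\alpha\,d\Lambda+\int_t^1P\,ds$, so $P<0$ by v).

Condition vii) says that $\bar v(t)$ locally minimizes $v^3$ on $[-1,1]$. Hence $\bar v=-1$ a.e. The zero process satisfies i)–vi) and is excluded only by the Weierstrass condition.

## 5. Proof of Theorem 4.2

We may assume that the optimal cost is $0$, and that the $\varepsilon$ of the hypotheses also serves in Definition 2.2. Put
$$\Gamma=e^{\|k_f\|_1+1},\qquad a(t)=\Gamma(\kappa+1)\exp\Big(8\Gamma\kappa^2\int_t^Tk_f\,ds\Big),\qquad K=8\kappa a(S).$$
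The function $a\ge1$ is decreasing and satisfies
$$a(t)=\Gamma\Big(\kappa+1+8\kappa^2\int_t^Tak_f\,ds\Big).\tag{5.1}$$

In Sections 5.1–5.3 we fix an integer $N>\max\{\kappa,1/\varepsilon\}$ and construct approximate multipliers. In Sections 5.4 and 5.5 we let $N\to\infty$.

### 5.1. Localization

Choose $\delta\in(0,\frac1{8N})$ and $\theta>0$ such that
$$\Gamma\delta\|k_f\|_1\le\frac1{8N},\qquad 8\Gamma a(S)N^2\int_B(k_f+N)\,dt\le2^{-N}\quad\text{whenever }|B|\le\theta.\tag{5.2}$$
Define
$$Q^0(t)=U(t)\cap(\bar w(t)+\delta\mathbb B),\qquad Q^1(t)=U(t)\cap(G_N(t)+\delta\mathbb B),\qquad Q=Q^0\cup Q^1 .$$
By Lemma 3.3 these sets are compact and have measurable graphs. The distance between $Q^0(t)$ and $Q^1(t)$ exceeds $6\delta$.

A *centre* of $w\in Q(t)$ is a nearest point $w^*$ of $\{\bar w(t)\}\cup G_N(t)$. Put
$$\varpi(t,w)=\max\{|w-w^*|-\delta/2,\,0\},\qquad (L_f,L_c)(t,w)=\begin{cases}(k_f(t),\kappa),&w\in Q^0(t),\\ (N,N),&w\in Q^1(t).\end{cases}$$
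The function $\varpi(t,\cdot)$ is $1$-Lipschitz. For states within $1/N$ of $\bar x$ and controls within $1/N$ of $w^*$, the map $f$ is $L_f$-Lipschitz and bounded by $L_f$. On the same set the $c_j$, $j\geq1$, are $L_c$-Lipschitz, and the error bound holds with constant $L_c$.

Let $\mathcal W$ be the set of measurable selections $w$ of $Q$ for which $E(w):=\{t:w(t)\in Q^1(t)\}$ has measure at most $\theta$. Since $Q^0$ and $Q^1$ are separated, $\mathcal W$ is complete for the metric $\|w-w'\|_1$. By (5.2), every $w\in\mathcal W$ satisfies
$$\|w-\bar w\|_1<\varepsilon,\qquad |w(t)-\bar w(t)|\le R':=\min\{N,R-1/N\}+\delta<R\ \text{ a.e.}$$

**Lemma 5.1.** *Each $w\in\mathcal W$ generates a unique family of trajectories $x_w$, and $\|x_w-\bar x\|_\infty\le\frac1{4N}$. The functions $x_w$, $w\in\mathcal W$, are equicontinuous on $I\times\mathcal A$, and $w\mapsto x_w$ is continuous for $\|\cdot\|_\infty$. If $w,w'\in\mathcal W$ and $|w'-w|\le2\delta$ a.e., then*
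$$\|x_{w'}(t)-x_w(t)\|\le\Gamma\int_S^tL_f(s,w(s))\,|w'(s)-w(s)|\,ds.\tag{5.3}$$

*Proof.* We have $\int_IL_f(t,w(t))\,dt\le\|k_f\|_1+1$, so every Gronwall factor below is at most $\Gamma$.

While $|x-\bar x|<1/N$, the quantity $|f(t,x,w(t),\alpha)-\bar f(t,\alpha)|$ is at most $k_f(|x-\bar x|+\delta)$ off $E(w)$, and at most $k_f+N$ on $E(w)$. By (5.2) the solution stays within $\frac1{4N}$ of $\bar x$, and hence exists on all of $I$. Next,
$$|x_{w'}(t,\alpha)-x_w(t,\alpha)|\le\Gamma\int_S^t|f(s,x_w,w',\alpha)-f(s,x_w,w,\alpha)|\,ds .$$
The integrand is at most $L_f|w'-w|$ where $|w'-w|\le2\delta$, and at most $2(k_f+N)$ everywhere. This gives (5.3) and, by dominated convergence, continuity in $w$.

Finally, if $\alpha'$ is so close to $\alpha$ that $|\bar x(\cdot,\alpha')-\bar x(\cdot,\alpha)|\le\frac1{2N}$, then
$$|x_w(t,\alpha')-x_w(t,\alpha)|\le\Gamma\int_I\min\{\Delta_{R'}(s,\alpha,\alpha'),\,2(k_f+N)\}\,ds .$$
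Together with H2) and $|\dot x_w|\le k_f+N$, this gives equicontinuity. ∎

### 5.2. Exact penalization

For $\sigma\in(0,1/N)$ define
$$\Phi(x)=\max\Big\{\max_\alpha g(x(T,\alpha),\alpha)+\sigma,\ \max_\alpha d_{C(\alpha)}(x(T,\alpha)),\ \max_{t,\alpha}h(t,x(t,\alpha),\alpha)\Big\},$$
$$\Theta(t,y,w)=8L_c(t,w)\psi(t,y,w)+6\varpi(t,w),$$
$$J(w)=\Phi(x_w)+\int_Ia(t)L_f(t,w(t))\,\Theta(t,x_w(t),w(t))\,dt .$$
The function $\Phi$ is nonnegative, and is $\kappa$-Lipschitz on the $\varepsilon$-ball about $\bar x$. The functional $J$ is nonnegative, and is continuous on $\mathcal W$ by dominated convergence. Also $J(\bar w)=\sigma$.

Ekeland's principle gives $w^\circ\in\mathcal W$, with $\|w^\circ-\bar w\|_1\le N\sigma$, that minimizes $J+\frac1N\|\cdot-w^\circ\|_1$. Write $x^\circ=x_{w^\circ}$. By Lemma 5.1 we can fix $\sigma$ so small that
$$\|x^\circ-\bar x\|_\infty<\frac{\delta}{2N^3},\qquad\|w^\circ-\bar w\|_1<\frac{\delta\theta}2.\tag{5.4}$$

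**Lemma 5.2.** *The pair $(x^\circ,w^\circ)$ satisfies all mixed constraints, and $\Phi(x^\circ)>0$.*

*Proof.* For a.e. $t$ we have $y:=x^\circ(t)\in Y(t)$. Fix such a $t$. Let $w=w^\circ(t)$ have centre $w^*$, and put $s=|w-w^*|$ and $r=L_c\psi(t,y,w)$. We claim that there is $w'\in W(t,y)$ with $|w'-w^*|\le\delta$ and
$$2|w'-w|+\Theta(t,y,w')\le\Theta(t,y,w)=8r+6\varpi(t,w).\tag{5.5}$$

If $s+r\le\delta$, take for $w'$ a point of $W(t,y)$ nearest to $w$. Then $|w'-w|\le r$ and $\varpi(t,w')\le\varpi(t,w)+r$, which proves the claim.

If $s+r>\delta$, take a point of $W(t,y)$ nearest to $w^*$. By (5.4),
$$|w'-w^*|\le L_c\psi(t,y,w^*)\le L_c^2\|y-\bar x(t)\|\le\delta/2 .$$
Hence $\Theta(t,y,w')=0$, and $2|w'-w|\le3\delta\le6(s+r-\delta/2)\le6\varpi(t,w)+6r$. The claim holds in this case too.

Select measurably $w'(t)\in Q(t)\cap W(t,x^\circ(t))$ satisfying (5.5) and $|w'(t)-w^\circ(t)|\le2\delta$. Then $E(w')=E(w^\circ)$. So $w'\in\mathcal W$, and $L_f,L_c$ take the same values along $w'$ and $w^\circ$. Put $\ell=L_f|w'-w^\circ|$. By (5.3) and Fubini's theorem,
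$$
\begin{aligned}
&\Phi(x_{w'})-\Phi(x^\circ)+\int_IaL_f\big[\Theta(t,x_{w'},w')-\Theta(t,x^\circ,w')\big]dt\\
&\qquad\le\int_I\ell(t)\,\Gamma\Big(\kappa+\int_t^T8aL_fL_c^2\,ds\Big)dt\ \le\ \int_Ia\ell\,dt .
\end{aligned}
$$
The last step uses (5.1) and the bound $\int_{E(w^\circ)}8aN^3ds\le1$ from (5.2). Multiply (5.5) by $aL_f$, integrate and add. We obtain
$$J(w')-J(w^\circ)\le-\int_Ia\ell\,dt\le-\|w'-w^\circ\|_1 .$$
Since $N>1$, the minimizing property of $w^\circ$ forces $w'=w^\circ$ a.e. So the mixed constraints hold.

If $\Phi(x^\circ)=0$, then $(x^\circ,w^\circ)$ is a process in the neighbourhood of Definition 2.2 with cost at most $-\sigma$. This contradicts optimality. ∎

### 5.3. Smooth problems with finitely many scenarios

Let $\mathcal A_i$ be the set of the first $i$ terms of a dense sequence in $\mathcal A$, and let $\tau=i^{-2}$. For $i>8N$, let $f_i$ and $c_{j,i}$, $0\le j\le m$, be the convolutions in $z$ of $f$ and $c_j$ with a smooth probability density supported in $\frac1i\mathbb B$. We use them only for states within $\frac1{2N}$ of $\bar x$ and controls within $\frac1{2N}$ of a centre.

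There they keep the same Lipschitz constants, and they differ from the original functions by at most $1/i$ times these constants. Their gradients are averages of the original gradients at points within distance $1/i$.

For large $i$, the trajectories $x^i_w$ of $f_i$ exist and satisfy
$$\|x^i_w-x_w\|_\infty\le\Gamma(\|k_f\|_1+1)/i .$$
They depend continuously on $w$, as in Lemma 5.1. Define
$$\psi_i(t,y,w)=\tau\log\Big(1+\sum_{\alpha\in\mathcal A_i}\sum_{j=1}^me^{c_{j,i}(t,y(\alpha),w,\alpha)/\tau}\Big),\qquad H_i(x)=\tau\log\int_I\sum_{\alpha\in\mathcal A_i}e^{c_{0,i}(t,x(t,\alpha),\alpha)/\tau}dt .$$
Obtain $\Phi_i$ from $\Phi$ by restricting the first two maxima to $\mathcal A_i$ and replacing the third by $H_i$. Obtain $J_i$ from $J$ by using $\Phi_i,\psi_i,x^i_w$ in place of $\Phi,\psi,x_w$.

We claim that $\Phi_i(x^i_w)\to\Phi(x_w)$ and $J_i(w)\to J(w)$, uniformly on $\mathcal W$. There are three points to check.

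- By equicontinuity, the maxima over $\mathcal A_i$ in the endpoint terms converge uniformly to the maxima over $\mathcal A$.
- $H_i$ exceeds $\max c_{0,i}$ by at most $\tau\log(i|I|)$. Conversely, let $\epsilon'>0$. For large $i$, equicontinuity gives some $\alpha\in\mathcal A_i$ and an interval, of length independent of $w$ and $i$, on which $h$ along $x_w(\cdot,\alpha)$ is within $\epsilon'$ of its maximum over $I\times\mathcal A$. This gives the matching lower bound.
- $\psi_i$ exceeds $\max\{0,\max_{\mathcal A_i,\,j\geq1}c_{j,i}\}$ by a number in $[0,\tau\log(1+mi)]\subset[0,m/i]$. So, along any sequence of controls in $\mathcal W$, the difference of the integrands in $J_i$ and $J$ tends to zero a.e., by H3), compactness of $Q(t)$ and equicontinuity. This difference is dominated by a multiple of $k_f+N$.

The claim follows. A second application of Ekeland's principle gives $w^i\to w^\circ$ such that $w^i$ minimizes
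$$J_i(w)+\tfrac1N\big(\|w-w^\circ\|_1+\|w-w^i\|_1\big)\quad\text{on }\mathcal W.$$
Put $\beta=\Phi(x^\circ)/3>0$. Fix $i=i(N)$ so large that $w_N:=w^i$ and $x_N:=x^i_{w^i}$ satisfy
$$\|x_N-\bar x\|_\infty+\frac{m+1}i<\frac\delta{2N^3},\qquad\|w_N-\bar w\|_1<\frac{\delta\theta}2,\tag{5.6}$$
$$\Phi_i(x_N)>2\beta,\qquad \frac{2\kappa}i<\beta,\qquad i|I|e^{-\beta/\tau}\le\frac1N.\tag{5.7}$$
The set $B_N=\{t:|w_N(t)-\bar w(t)|\ge\delta/2\}$ contains $E(w_N)$, and $|B_N|<\theta$.

Apply Proposition 2.1 with the states $x(\cdot,\alpha)$, $\alpha\in\mathcal A_i$, and two more states that start at zero and satisfy
$$\dot y_1=\sum_{\alpha\in\mathcal A_i}e^{c_{0,i}/\tau},\qquad\dot y_2=\mathbf 1_{Q^1(t)}(w).$$
Then $H_i=\tau\log y_1(T)$ is part of the terminal cost. Since $y_2(T)<\theta$ at $w_N$, every selection of $Q$ with a nearby extended trajectory belongs to $\mathcal W$.

The maximum and sum rules give nonnegative weights $\lambda_N(\alpha)$, $\nu_N(\alpha)$, $\lambda^h_N$. They have total sum $1$, and they vanish unless the corresponding term of $\Phi_i(x_N)$ attains the maximum. From now on, sums over $\alpha$ run over $\mathcal A_{i(N)}$. Along $(x_N,w_N)$ put
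$$M_N=\nabla_zf_i,\qquad\gamma^j_N=\nabla_zc_{j,i},$$
$$r^0_N=\lambda^h_Ne^{(c_{0,i}-H_i)/\tau},\qquad r^j_N=8aL_fL_c\,e^{(c_{j,i}-\psi_i)/\tau}\quad(j\ge1).$$
The costates of $y_1$ and $y_2$ are the constants $-\lambda_N^h\tau/y_1(T)$ and $0$. The remaining costates $p_N(\cdot,\alpha)$ therefore satisfy
$$-\dot p_N=(M^x_N)^\top p_N-\sum_{j=0}^mr^j_N\gamma^{j,x}_N,\qquad-p_N(T,\alpha)=\lambda_N(\alpha)e_N(\alpha)+\nu_N(\alpha)\zeta_N(\alpha),\tag{5.8}$$
and the weights satisfy
$$\sum_\alpha\Big(\lambda_N(\alpha)+\nu_N(\alpha)+\int_Ir^0_N(t,\alpha)\,dt\Big)=1.\tag{5.9}$$

Here $e_N(\alpha)\in\partial_xg(x_N(T,\alpha),\alpha)$. Since $\Phi_i(x_N)>0$, we have the following.

- If $\lambda_N(\alpha)>0$, then $g(x_N(T,\alpha),\alpha)>-1/N$.
- If $\nu_N(\alpha)>0$, then $\zeta_N(\alpha)$ is a unit normal to $C(\alpha)$ at a point within $2\|x_N-\bar x\|_\infty$ of $\bar x(T,\alpha)$. Otherwise we set $\zeta_N(\alpha)=0$.

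For a.e. $t$, the point $w_N(t)$ maximizes over $w\in Q(t)$ the function
$$\sum_\alpha p_N\cdot f_i(t,x_N,w,\alpha)-aL_f\big(8L_c\psi_i(t,x_N,w)+6\varpi\big)-\tfrac1N\big(|w-w^\circ(t)|+|w-w_N(t)|\big).\tag{5.10}$$
If $t\notin B_N$, then near $w_N(t)$ the set $Q(t)$ coincides with $U(t)$, $\varpi$ vanishes, and $L_f,L_c$ are constant in $w$. Hence
$$\xi_N(t):=\sum_\alpha\Big((M^w_N)^\top p_N-\sum_{j=1}^mr^j_N\gamma^{j,w}_N\Big)\in N_{U(t)}(w_N(t))+\tfrac2N\mathbb B\quad\text{for a.e. }t\notin B_N.\tag{5.11}$$

### 5.4. Limits of the multipliers

By (5.2), $N^3|B_N|\le2^{-N}$. So $\hat k=k_f+\sum_NN^3\mathbf 1_{B_N}$ is integrable, and almost every $t$ lies in only finitely many $B_N$. In particular $w_N(t)\to\bar w(t)$ a.e. We have
$$|M_N|\le\hat k,\qquad\sum_\alpha\sum_{j\ge1}r^j_N(1+|\gamma^j_N|)\le2\kappa K\hat k,\qquad\sum_\alpha\sum_{j\ge1}r^j_N\le Kk_f\ \text{ off }B_N.\tag{5.12}$$
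With (5.8), (5.9) and Gronwall's inequality, this bounds $\sum_\alpha\|p_N(\cdot,\alpha)\|_\infty$ independently of $N$.

**The space $\Omega$.** Let $\mathcal K$ be the set of integrable $n\times(n+k)$ matrix functions with $|M|\le\hat k$ a.e. It is compact and metrizable in the weak topology of $L^1$. Put
$$\hat\Omega=\mathcal A\times\mathcal K\times\kappa\mathbb B\times\mathbb B,$$
and write its points as $\omega=(\alpha_\omega,M_\omega,e_\omega,\zeta_\omega)$. Define $M_\omega(t)$ as $\lim_{q\to\infty}q\int_t^{t+1/q}M_\omega\,ds$ where this limit exists, and as $0$ elsewhere. This version is jointly Borel.

Let $\omega_N(\alpha)=(\alpha,M_N(\cdot,\alpha),e_N(\alpha),\zeta_N(\alpha))$. Regard $\lambda_N$ and $\nu_N$ as measures on $\hat\Omega$ with atoms at these points. On $I\times\hat\Omega$ define
$$\mu^j_N=\sum_\alpha r^j_N(t,\alpha)\,dt\otimes\delta_{\omega_N(\alpha)},\qquad\chi^j_N=\gamma^j_N\mu^j_N .$$
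Pass to a subsequence along which:

- these measures converge weakly\* to $\lambda,\nu,\mu^j,\chi^j$;
- $\xi_N\to\xi$ weakly in $L^1$, which is possible because $|\xi_N|$ is bounded by a multiple of $\hat k$;
- the finite sets $\omega_N(\mathcal A_{i(N)})$ converge in the Hausdorff metric to a compact set $\Omega$.

The limit measures are carried by $\Omega$ or $I\times\Omega$. Every $\omega\in\Omega$ is a limit of points $\omega_N(\alpha_N)$. If $\alpha_\omega$ is isolated, then $\alpha_N=\alpha_\omega$ eventually, so $\omega$ is determined by $\alpha_\omega$.

By Section 5.3, $e_\omega\in Dg(\alpha_\omega)$ and $\zeta_\omega\in\mathcal N(\alpha_\omega)$ for $\omega\in\Omega$. Moreover $|\zeta_\omega|=1$ for $\nu$-a.e. $\omega$, and $g(\bar x(T,\alpha_\omega),\alpha_\omega)=0$ for $\lambda$-a.e. $\omega$.

For a.e. $t$, the matrices $M_N(t,\alpha_N)$ eventually lie in each of the closed convex sets whose intersection is $Df(t,\alpha_\omega)$. Mazur's lemma gives $M_\omega(t)\in Df(t,\alpha_\omega)$ a.e.

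From (5.9) and (5.12) we get
$$\lambda(\Omega)+\nu(\Omega)+\mu^0(I\times\Omega)=1,\qquad\sum_{j\ge1}\mu^j(B\times\Omega)\le K\int_Bk_f\,dt.\tag{5.13}$$

For $j\ge1$, the time marginals of $\mu^j_N$ and $\mu^j$ are bounded by a fixed multiple of $\hat k\,dt$. Continuous functions are dense in $L^1(\hat k\,dt;C(\hat\Omega))$. Therefore
$$\int\phi\,d\mu^j_N\to\int\phi\,d\mu^j\qquad(j\ge1)\tag{5.14}$$
for every bounded $\phi$ that is measurable in $t$ and continuous in $\omega$.

**Complementarity.** Let $j\ge1$ and $\phi=\min\{1,|\bar c_j|\}$, and recall that $\bar c_j\le0$. Off $B_N$, (5.6) gives $|c_{j,i}-\bar c_j|\le\kappa/N$, where $c_{j,i}$ is evaluated along $(x_N,w_N)$. Since $\psi_i\ge0$, we also have
$$e^{(c_{j,i}-\psi_i)/\tau}\max\{-c_{j,i},0\}\le\tau .$$
It follows that $\sum_\alpha r^j_N\phi\le Kk_f(i\tau+\kappa/N)$ off $B_N$. The contribution of $B_N$ to $\int\phi\,d\mu^j_N$ tends to zero by (5.12). By (5.14), $\bar c_j=0$ holds $\mu^j$-a.e.

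**The gradients.** For $j\ge1$, call $(t,\alpha)$ *good* if $t\notin B_N$. For $j=0$, call it good if $c_{0,i}(t,x_N(t,\alpha),\alpha)>\beta$. In the latter case, (5.7) shows that $h>0$ at all points used in the convolution.

The parts of $\mu^j_N$ and $\chi^j_N$ outside the good set tend to zero in norm. For $j\geq1$ this follows from (5.12). For $j=0$ it follows from (5.7), because $\lambda^h_N>0$ implies $H_i>2\beta$. On the good set $|\gamma^j_N|\le\kappa$. Hence $\chi^j=\gamma^j\mu^j$ for a Borel function $\gamma^j$ with $|\gamma^j|\le\kappa$.

Fix a unit vector $d$ and $q\in\mathbb N$. For $j\ge1$, let $s_q(t,\alpha)$ be the larger of $-q$ and
$$\sup\big\{d\cdot\nabla_zc_j(t,z,\alpha')-q\rho(\alpha,\alpha')-q|z-\bar z(t,\alpha')| : \alpha'\in\mathcal A,\ z\in Z(t,\alpha')\big\}.$$
For $j=0$, use instead the supremum of
$$d\cdot(\nabla_xh(t',x,\alpha'),0)-q\big(|t-t'|+\rho(\alpha,\alpha')+|x-\bar x(t',\alpha')|\big)$$
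over the points with $h(t',x,\alpha')>0$ and $|x-\bar x(t',\alpha')|<\varepsilon$. Again only points of differentiability count. The function $s_q$ is bounded and Lipschitz in $\alpha$. It is measurable in $t$ by the projection theorem, and it is continuous when $j=0$.

At good points, $d\cdot\gamma^j_N\le s_q+q/N$. Multiply by a nonnegative continuous function, integrate against $\mu^j_N$ and let $N\to\infty$, using (5.14) if $j\geq1$. This gives $d\cdot\gamma^j\le s_q$, $\mu^j$-a.e. Outside one $\mu^j$-null set, the inequality holds for all $q$ and for all $d$ in a countable dense set of unit vectors.

At such a point, $s_q\ge-\kappa$ for all $q$. So the distance terms at near-maximizers of the supremum are $O(1/q)$. A cluster point $\gamma'$ of the corresponding gradients lies in $Dc_j(t,\alpha)$ and satisfies $d\cdot\gamma'\ge d\cdot\gamma^j$. By separation,
$$\gamma^j(t,\omega)\in Dc_j(t,\alpha_\omega)\qquad\mu^j\text{-a.e.}$$
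For $j=0$ this also gives complementarity, since $Dc_0(t,\alpha)\ne\emptyset$ implies $\bar h(t,\alpha)=0$.

**Disintegration.** Let $\Lambda$ be the sum of $\lambda$, $\nu$ and the $\Omega$-marginals of $\mu^0,\dots,\mu^m$. Then $1\le\Lambda(\Omega)<\infty$. We normalize $\Lambda$ at the end of the proof. Write
$$\lambda=\lambda_\omega\Lambda,\qquad\nu=\nu_\omega\Lambda,\qquad\mu^j(dt,d\omega)=\mu^j_\omega(dt)\Lambda(d\omega),$$
and put $\eta_\omega=\nu_\omega\zeta_\omega$ and $\gamma^j_\omega=\gamma^j(\cdot,\omega)$.

Define $p_\omega$ as the solution of the linear Volterra equation ii). It has bounded variation and is bounded uniformly in $\omega$. It is jointly measurable by Picard iteration. Conditions i)–v) are now established.

### 5.5. Stationarity and the Weierstrass condition

**Lemma 5.3.** *Let $\varphi_\omega(t)\in\mathbb R^n$, $\omega\in\hat\Omega$, be jointly measurable and dominated by one integrable function of $t$. If $\omega\mapsto\varphi_\omega$ is continuous for the weak topology of $L^1$, then*
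$$\sum_\alpha\int_Ip_N(t,\alpha)\cdot\varphi_{\omega_N(\alpha)}(t)\,dt\longrightarrow\int_\Omega\int_Ip_\omega\cdot\varphi_\omega\,dt\,d\Lambda .$$

*Proof.* Let $y_\omega$ solve $\dot y=M^x_\omega y+\varphi_\omega$, $y(S)=0$. These arcs are bounded and equicontinuous. If $\omega'\to\omega$, every uniform cluster point of $y_{\omega'}$ solves the equation for $\omega$. So $(t,\omega)\mapsto y_\omega(t)$ is continuous.

By (5.8) and integration by parts, the left side equals
$$-\int e_\omega\cdot y_\omega(T)\,d\lambda_N-\int\zeta_\omega\cdot y_\omega(T)\,d\nu_N-\sum_{j=0}^m\int y_\omega(t)\cdot d\chi^{j,x}_N .$$
This converges to the same expression with $\lambda,\nu,\chi^j$. Multiplying ii) by $\dot y_\omega$ and using Fubini's theorem identifies the limit with the right side. ∎

**Proof of vi).** Apply Lemma 5.3 to $\varphi_\omega=M^w_\omega\phi$, where $\phi\in C(I;\mathbb R^k)$. By the definition of $\xi_N$ and the convergence of $\chi^j_N$,
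$$\int_I\phi\cdot\xi\,dt=\int_\Omega\Big[\int_I\phi\cdot(M^w_\omega)^\top p_\omega\,dt-\sum_{j\ge1}\int_I\phi\cdot\gamma^{j,w}_\omega\,d\mu^j_\omega\Big]d\Lambda .$$
This is the identity of measures in vi).

For a.e. $t$ the sequence $\xi_N(t)$ is bounded. By (5.11), its cluster points form a compact subset of $N_{U(t)}(\bar w(t))$. By Mazur's lemma, $\xi(t)$ lies in the convex hull of this compact set.

**Proof of vii).** Suppose that vii) fails. By Lemma 3.3 and measurable selection, there are $N_0$, a set $B$ of positive measure and a measurable $w^*(t)\in G_{N_0}(t)$, $t\in B$, at which the integral in vii) is positive. Put
$$\varphi_\alpha(t)=f(t,\bar x(t,\alpha),w^*(t),\alpha)-\bar f(t,\alpha)\quad\text{on }B,\qquad\varphi_\alpha=0\quad\text{off }B .$$
Then $|\varphi_\alpha|\le N_0+k_f$. The map $\alpha\mapsto\varphi_\alpha\in L^1$ is continuous, by H1), H2), $N_0$-regularity and the continuity of $\bar x$.

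Let $N\ge N_0$ and $t\in B\setminus B_N$. Then $w^*(t)\in G_N(t)$, so $\varpi(t,w^*(t))=0$. By (5.6),
$$N^2\psi_i(t,x_N(t),w^*(t))\le N^3\Big(\|x_N-\bar x\|_\infty+\frac{m+1}i\Big)\le\frac\delta2 .$$
Compare the values of (5.10) at $w^*(t)$ and at $w_N(t)$, using $\psi_i\geq0$ and $\varpi\ge0$. This gives
$$\sum_\alpha p_N\cdot\big[f_i(t,x_N,w^*,\alpha)-f_i(t,x_N,w_N,\alpha)\big]\le4a(S)\delta+\frac{2(N_0+1)}N .$$
The bracket differs from $\varphi_\alpha(t)$ by at most $(N_0+k_f(t))\delta$. Recall that $\delta<1/N$, that $|B_N|\to0$, and that $\sum_\alpha\|p_N(\cdot,\alpha)\|_\infty$ is bounded. Hence
$$\limsup_{N\to\infty}\sum_\alpha\int_Ip_N(t,\alpha)\cdot\varphi_\alpha(t)\,dt\le0 .$$
By Lemma 5.3, $\int_B\int_\Omega p_\omega\cdot\varphi_{\alpha_\omega}\,d\Lambda\,dt\le0$. This contradicts the choice of $w^*$.

Finally, divide $\Lambda$ and $\xi$ by $\Lambda(\Omega)\ge1$. All the conditions are preserved, and Theorem 4.2 is proved. ∎

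## 6. Conclusion

Under a uniform error bound, minimax problems with Lipschitz data that depend continuously on the parameter satisfy a maximum principle over any compact metric parameter set. It covers infinitely many mixed equalities and includes the Weierstrass condition at regular controls.

The examples show that three features of the statement cannot be removed in general: stationarity holds only on average, costates may jump when the parameter set is uncountable, and nonsmooth dynamics may require several costates for one scenario.

We have not treated mixed constraints that violate the error bound. We also leave open the nondegeneracy of the multipliers when (N) fails, for instance when infinitely many scenarios have prescribed endpoints.
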